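# Interacting particle filters for weakly ergodic signals. A sharp threshold for time-average consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weakly ergodic a signal may be if the interacting and branching particle filters of Del Moral (1998) are to remain consistent over long times. The signal is a homogeneous Feller chain on a compact metric space, seen through a continuous sensor $h$ in standard Gaussian noise. Suppose that two copies of the signal have a Markov coupling under which, with probability bounded below, they approach each other at a uniform rate and satisfy $\sum_{k\le n}|h(X_k)-h(X'_k)|^2\le C+\kappa\log n$ for all $n$. If $\kappa<8$, the particle filters converge to the optimal filter in time average, uniformly in the horizon and in the initial law. For every $\kappa>8$ this conclusion fails for a contracting scalar autoregression with a scalar sensor, and no choice of population size, branching number or exploration length repairs it. The case $\kappa=8$ is left open.

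*Key words and phrases.* Nonlinear filtering, interacting and branching particle systems, asymptotic coupling, filter stability, tree codes.

## 1. Introduction

### 1.1. Measure-valued processes

Let $X$ be a homogeneous Feller chain on a compact metric space $S$, observed through

$$Y_n=h(X_n)+V_n,\qquad n\ge1. \tag{1}$$

Here $h:S\to\mathbb R^d$ is continuous, and the $V_n$ are independent standard Gaussian vectors, independent of $X$. The conditional laws of $X_n$ given $Y_1,\dots,Y_n$ form a measure-valued dynamical system.

Del Moral [7] approximates this system by $N_1$ particles, each of which explores $N_2$ paths of length $r$ between two selections, and proves convergence at each fixed time. Section 4 of [7] raises the question of how the long time behavior of these algorithms depends on the ergodic properties of the signal. The assumptions made there on the signal and the sensor are only topological, so it is natural to ask this for signals that forget their initial state only in the weak topology.

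We measure forgetting by the energy

$$\mathcal E_n=\sum_{k=1}^n|h(X_k)-h(X_k')|^2$$

of two coupled copies of the signal. Condition $(H_\kappa)$, stated in Section 2.2, asks for a Markov coupling under which, with probability bounded below, the copies approach each other at a uniform rate and $\mathcal E_n\le C+\kappa\log n$ for all $n$. Our main result, Theorem 3, identifies the critical value of $\kappa$.

* If $(H_\kappa)$ holds with $\kappa<8$, then for each $r$ the expected time-averaged error tends to zero as $N_1\to\infty$, uniformly in the horizon, the initial law and $N_2$.
* For every $\kappa>8$ and $\varepsilon\in(0,1)$, there is a model satisfying $(H_\kappa)$, with $d=1$, on which this fails. For all $N_1,N_2,r$, the long time errors from two fixed initial laws, on a fixed test function of norm one, add up to at least $1-\varepsilon$.

The signal in the second statement is $X_n=\lambda X_{n-1}+(1-\lambda)W_n$, with independent fair signs $W_n$ and any $\lambda\in(0,1/2)$.

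For contracting signals the threshold becomes a condition on the sensor. Let $\omega$ be the modulus of continuity of $h$, and put

$$M(h)=\limsup_{t\downarrow0}\ \omega(t)^2\log(1/t).$$

If the signal has a Markov coupling that contracts in mean at rate $\lambda$, then $M(h)<8\log(1/\lambda)$ implies time-average consistency. For $\lambda<1/2$ and vector-valued sensors, this constant cannot be increased (Corollary 1).

The constant has a simple origin. Two standard Gaussian laws whose means are at squared distance $s$ overlap by about $e^{-s/8}$. A particle can therefore imitate another one for $n$ steps with probability about $n^{-\kappa/8}$. The divergence of $\sum n^{-\kappa/8}$ drives the positive result, and its convergence drives the example.

The threshold is sharp over the class of models; we do not claim that $(H_\kappa)$ is necessary for an individual model. The positive result concerns time averages and gives no rate in $N_1$.

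Section 2 fixes the notation and the coupling condition. Section 3 treats the exact filter on both sides of the threshold. Section 4 applies this to the particle filters, and then to the sampled semigroup of [7, Theorem 1].

### 1.2. Nonlinear filtering

Del Moral and Guionnet [8] obtained time-uniform particle estimates under a strong mixing condition. Later stability results use local minorization conditions [6, 9, 20]. Following Budhiraja and Kushner [5], van Handel [17] proved time-average consistency for signals ergodic in total variation, subject to a tightness condition that is automatic on compact spaces. We use his notion of consistency, and we follow these authors in reducing it to a statement about invariant measures. None of these hypotheses holds for the autoregression above, whose laws at time $n$ from two different starting points are mutually singular.

The closest positive result for weakly ergodic signals is due to Tong and van Handel [16]. They prove stability of the exact filter from an asymptotic coupling, in the spirit of [10], with square-summable distances. This corresponds roughly to $\kappa=0$. Their state spaces need not be compact and their conclusions are not restricted to time averages. Finite energy makes the observation laws along the two coupled trajectories equivalent. When the energy diverges these laws are singular, and a different argument is needed.

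On the negative side, a gap in Kunita's ergodic theorem for filters [12] was found in [2]. Van Handel [18] then disproved the statement for nondegenerate observations, using a random walk in random scenery. Rebeschini and van Handel [14] found a phase transition with infinite-dimensional observations. These examples build on the classical device, going back to Blackwell, of hiding a global symmetry from the observer, and so does ours. They do not locate a critical rate of forgetting.

There is an analogy with chains with complete connections. Berbee [3] obtained uniqueness for such chains from the divergence of a renewal series, and the scale $n^{-1/2}$ appears in the uniqueness and nonuniqueness results of [11] and [4]. Our matching argument is inspired by Berbee's. Our sensor is a kind of tree code [15], built from the polynomial hash of [1] and analyzed by the union bound familiar from convolutional coding [19]. To our knowledge, stability under a logarithmically divergent energy, the matching example and the constant $8$ are new.

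## 2. Preliminaries

### 2.1. The filtering equation

Let $K$ be the kernel of the signal. We write $P_\nu$ for the law of the model when $X_0\sim\nu$, and $P_x$ when $\nu=\delta_x$. The symbol $\|\cdot\|$ denotes the supremum norm. The compact space $\mathcal P(S)$ is metrized by

$$\rho(\mu,\mu')=\sum_{m\ge1}2^{-m-1}|\mu f_m-\mu'f_m|,$$

where $(f_m)$ is dense in the unit ball of $C(S)$.

Let $g$ be the standard Gaussian density and $g_y(x)=g(y-h(x))$. Put

$$p_\mu(y)=\mu K(g_y),\qquad \phi(y,\mu)=\frac{g_y\cdot(\mu K)}{p_\mu(y)}.$$

Both maps are jointly continuous. Whatever the true initial law, the filter started at $\mu$ is

$$\pi_0^\mu=\mu,\qquad \pi_n^\mu=\phi(Y_n,\pi_{n-1}^\mu).$$

Under $P_\mu$ it is the conditional law of $X_n$ given $Y_1,\dots,Y_n$.

Let $Q_\mu$ be the law of $(Y_n)_{n\ge1}$ under $P_\mu$. Its first $n$ coordinates have the continuous positive density $\prod_{k\le n}p_{\pi^\mu_{k-1}}(y_k)$. We call $\mu$ and $\mu'$ *indistinguishable* if $Q_\mu=Q_{\mu'}$. In that case $p_{\pi_n^\mu}=p_{\pi_n^{\mu'}}$ for every $n$ and every observation sequence.

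### 2.2. Couplings

A *Markov coupling* is a kernel $\bar K$ on $S^2$ such that $\bar K((x,x'),\cdot)$ has marginals $K(x,\cdot)$ and $K(x',\cdot)$. We denote the law of the corresponding chain $(X,X')$ by $\bar P$.

**Condition $(H_\kappa)$**, for $\kappa\ge0$. *There are a Markov coupling, constants $\alpha>0$ and $C\ge0$, and a sequence $\varepsilon_n\to0$ such that, for all $x,x'\in S$,*

$$\bar P_{x,x'}\big(\operatorname{dist}(X_n,X_n')\le\varepsilon_n\ \text{ and }\ \mathcal E_n\le C+\kappa\log n\ \text{ for all }n\ge1\big)\ge\alpha. \tag{2}$$

**Lemma 1.** *Under $(H_\kappa)$, for any $\kappa$, the kernel $K$ has a unique invariant law. Moreover, for all $\mu,\nu\in\mathcal P(S)$,*

$$\sum_{k=0}^{n-1}E_\nu\big\|p_{\pi_k^\nu}-p_{\pi_k^\mu}\big\|_{L^1}^2\le\frac{C+\kappa\log n+4\|h\|^2}{\alpha}. \tag{3}$$

*Proof.* Let $T_0=0$. Let $T_{i+1}$ be the first time at which the coupled chain, restarted at $T_i$, violates one of the bounds in (2). Then $\bar P(T_i<\infty)\le(1-\alpha)^i$. After the last finite $T_i$ the distance tends to zero, so there is at most one invariant law. Existence follows from compactness and the Feller property.

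Each interval $(T_i,T_{i+1}]$ contributes at most $C+\kappa\log n+4\|h\|^2$ to $\mathcal E_n$. Hence $\bar E\mathcal E_n$ is bounded by the right side of (3).

Given the two trajectories, the two Gaussian laws of $(Y_1,\dots,Y_n)$ have relative entropy $\mathcal E_n/2$. By joint convexity, the relative entropy of $Q_\nu$ with respect to $Q_\mu$ on the first $n$ coordinates is at most $\bar E_{\nu\otimes\mu}\mathcal E_n/2$. The chain rule and Pinsker's inequality give (3). ∎

### 2.3. Overlap of two measures

For $\delta>0$, let $O_\delta(\mu,\mu')$ be the largest mass of a positive measure on $\{(x,x'):\operatorname{dist}(x,x')\le\delta\}$ whose marginals are bounded above by $\mu$ and $\mu'$. By weak compactness the maximum is attained, and $O_\delta$ is upper semicontinuous.

As $\delta\downarrow0$, any weak limit of maximizers lives on the diagonal, so its marginal is bounded by both $\mu$ and $\mu'$. Therefore

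$$\mu\perp\mu'\quad\Longrightarrow\quad\lim_{\delta\downarrow0}O_\delta(\mu,\mu')=0. \tag{4}$$

## 3. Measure-valued processes

### 3.1. Stability below the threshold

**Theorem 1.** *If $(H_\kappa)$ holds with $\kappa<8$, then*

$$\Delta_T:=\sup_{x,\mu,\mu'}\ \frac1T\sum_{n=1}^TE_x\,\rho(\pi_n^\mu,\pi_n^{\mu'})\longrightarrow0\qquad(T\to\infty).$$

The restriction $\kappa<8$ enters only through the next lemma.

**Lemma 2.** *If $(H_\kappa)$ holds with $\kappa<8$, there is $\eta>0$ such that, for all indistinguishable $\mu,\mu'$ and all $\delta>0$,*

$$\liminf_{T\to\infty}\ \frac1T\sum_{n=1}^TE_\mu\,O_\delta(\pi_n^\mu,\pi_n^{\mu'})\ge\eta .$$

We first deduce the theorem from the lemma.

*Proof of Theorem 1.* The signal and two filters driven by its observations form a Feller chain $(X_n,\mu_n,\mu_n')$ on the compact space $S\times\mathcal P(S)^2$. Every limit point of its time-averaged laws, from any sequence of starting points, is invariant. It is therefore enough to prove that $\mu_0=\mu_0'$ almost surely when this chain is stationary.

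Assume stationarity, and put $\mathcal G_n=\sigma(\mu_0,\mu_0',Y_1,\dots,Y_n)$.

*Step 1: both filters predict the observations correctly.* Let $\nu$ be the conditional law of $X_0$ given $\mathcal G_0$. The conditional density of $Y_{n+1}$ given $\mathcal G_n$ is $p_{\pi_n^\nu}$. Thus $e_n=E\|p_{\pi_n^\nu}-p_{\mu_n}\|_{L^1}$ is the supremum, over measurable $F$ with $|F|\le1$, of

$$E\Big[F(\mu_0,\mu_0',Y_1,\dots,Y_{n+1})-\int F(\mu_0,\mu_0',Y_1,\dots,Y_n,y)\,p_{\mu_n}(y)\,dy\Big].$$

Shifting time by one leaves this expectation unchanged. It also produces an admissible function for $e_{n+1}$, because $(\mu_1,\mu_1')$ is $\mathcal G_1$-measurable. Hence $e_n\le e_{n+1}$.

On the other hand, (3) gives $\sum_{k<n}e_k^2=O(\log n)$. So $e_n=0$ for all $n$. The same argument applies to $\mu_n'$. Consequently, the conditional law of the observations given $\mathcal G_0$ is $Q_{\mu_0}=Q_{\mu_0'}$.

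*Step 2: the Jordan parts of the difference are filters.* Put $\sigma_n=\mu_n-\mu_n'$ and $t_n=\sigma_n^+(1)=\sigma_n^-(1)$. By Step 1 the two filters have the same normalizing factor $p_{n+1}=p_{\mu_n}(Y_{n+1})$, so

$$\sigma_{n+1}=g_{Y_{n+1}}\cdot(\sigma_nK)/p_{n+1}.$$

By minimality of the Jordan decomposition,

$$\sigma_{n+1}^\pm\le g_{Y_{n+1}}\cdot(\sigma_n^\pm K)/p_{n+1}. \tag{5}$$

Given $\mathcal G_n$, the expected mass of the right side is $t_n$. Since $Et_{n+1}=Et_n$, equality holds in (5) almost surely, and $(t_n)$ is a martingale. Stationarity then gives

$$E(t_{n+1}-t_n)^2=Et_{n+1}^2-Et_n^2=0,$$

so $t_n=t_0$.

On the event $A=\{t_0>0\}$, put $\nu^\pm=\sigma_0^\pm/t_0$. Iterating the equality in (5) shows that $\sigma_n^\pm/t_n=\pi_n^{\nu^\pm}$. Comparing masses shows that the density of $Q_{\nu^\pm}$ at $(Y_1,\dots,Y_n)$ is $p_1\cdots p_n$. Thus $Q_{\nu^+}=Q_{\nu^-}=Q_{\mu_0}$ almost surely on $A$.

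*Step 3: conclusion.* By stationarity, the quantity $E[O_\delta(\sigma_n^+/t_n,\sigma_n^-/t_n);\,t_n>0]$ does not depend on $n$. Apply Lemma 2 to $\nu^+,\nu^-$ conditionally on $\mathcal G_0$, and use Fatou's lemma. This gives

$$E[O_\delta(\nu^+,\nu^-);A]\ge\eta P(A)\qquad\text{for all }\delta>0 .$$

Since $\nu^+\perp\nu^-$, the left side tends to zero with $\delta$, by (4). Hence $P(A)=0$. ∎

*Proof of Lemma 2.* We pair the mass of one filter with the mass of the other. A pair is kept as long as its two weights remain comparable. Otherwise its mass is released and paired again.

Write $\mu_n=\pi_n^\mu$ and $\mu_n'=\pi_n^{\mu'}$, and let $p_n=p_{\mu_{n-1}}(Y_n)=p_{\mu'_{n-1}}(Y_n)$. Fix $R>0$ so large that

$$\gamma:=\kappa\Big(\frac18+\frac2{R^2}\Big)<1 .$$

*Step 1: the matching.* For a path $z=(x_k,x_k')_{k\ge0}$ in $S^2$ and $0\le j\le n$, put

$$\ell_{j,n}(z)=\prod_{k=1}^{n-j}\frac{g(Y_{j+k}-h(x_k))}{p_{j+k}},\qquad \ell'_{j,n}(z)=\prod_{k=1}^{n-j}\frac{g(Y_{j+k}-h(x_k'))}{p_{j+k}}.$$

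Let $A_{j,n}$ be the set of paths such that, for $1\le k\le n-j$,

$$\operatorname{dist}(x_k,x_k')\le\varepsilon_k\qquad\text{and}\qquad\big|\log(\ell_{j,j+k}/\ell'_{j,j+k})\big|\le R .$$

Define measures on $S$ recursively by

$$u_n=\mu_n-\sum_{0\le j<n}w_{j,n},\qquad w_{j,n}f=\int_{A_{j,n}}f(x_{n-j})\,\ell_{j,n}\,d\bar P_{u_j\otimes u_j'},$$

$$u_n'=\mu_n'-\sum_{0\le j<n}w'_{j,n},\qquad w'_{j,n}f=\int_{A_{j,n}}f(x'_{n-j})\,\ell'_{j,n}\,d\bar P_{u_j\otimes u_j'}.$$

The measures $u_n,u_n'$ depend only on $Y_1,\dots,Y_n$.

We check by induction that they are nonnegative. Suppose this holds up to time $n$. Then $w_{n,n}=u_n'(1)\,u_n\le u_n$, so $\sum_{j\le n}w_{j,n}\le\mu_n$. Since $A_{j,n+1}\subset A_{j,n}$ and $\bar K$ is a Markov coupling,

$$w_{j,n+1}\le g_{Y_{n+1}}\cdot(w_{j,n}K)/p_{n+1}.$$

Summing over $j\le n$ gives $u_{n+1}\ge0$. The same argument gives $u'_{n+1}\ge0$.

*Step 2: survival of a pair.* Put $m_j=E_\mu[u_j(1)u_j'(1)]$. We claim that there is $c>0$ such that, for $j<n$,

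$$c\,(n-j)^{-\gamma}m_j\le E_\mu w_{j,n}(1)\le m_j,\qquad E_\mu w'_{j,n}(1)\le m_j. \tag{6}$$

Given $Y_1,\dots,Y_j$, the density of $(Y_{j+1},\dots,Y_n)$ is $p_{j+1}\cdots p_n$. It cancels the denominators of $\ell_{j,n}$ and $\ell'_{j,n}$, which proves both upper bounds.

For a fixed path $z$, the same cancellation shows that the conditional expectation of $\ell_{j,n}1_{A_{j,n}}$ is the probability of $A_{j,n}$ when $Y_{j+k}=h(x_k)+V_k$. In that case, with $d_i=h(x_i)-h(x_i')$,

$$\log\frac{\ell_{j,j+k}}{\ell'_{j,j+k}}=\sum_{i\le k}\Big(\langle V_i,d_i\rangle+\tfrac12|d_i|^2\Big).$$

As a process in $k$, this has the law of $\beta_t+t/2$ at the times $t=\mathcal E_k(z)$, where $\beta$ is a standard Brownian motion.

By the Cameron–Martin formula and symmetry,

$$P\Big(\sup_{t\le s}|\beta_t+t/2|\le R\Big)=e^{-s/8}\,E\Big[\cosh(\beta_s/2);\ \sup_{t\le s}|\beta_t|\le R\Big]\ge e^{-s/8-2s/R^2}.$$

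The last step uses $P(\sup_{t\le s}|\beta_t|\le R)\ge e^{-2s/R^2}$. To see this, stop the martingale $e^{2t/R^2}\cos(2\beta_t/R)$ at its first zero, which occurs before $|\beta|$ reaches $R$.

Now restrict $z$ to the event in (2) and take $s=C+\kappa\log(n-j)$. This proves the lower bound in (6).

*Step 3: old pairs carry the mass.* Since $\sum_{j<n}w_{j,n}(1)\le1$, inequality (6) gives

$$\sum_{j<n}m_j\le n^\gamma/c=o(n). \tag{7}$$

Choose $l\ge1$ such that $\varepsilon_k\le\delta$ for all $k\ge l$. For $j\le n-l$, take the image of the measure

$$\min(\ell_{j,n},\ell'_{j,n})\,1_{A_{j,n}}\,\bar P_{u_j\otimes u_j'}$$

under $z\mapsto(x_{n-j},x'_{n-j})$. The sum of these images is admissible in the definition of $O_\delta(\mu_n,\mu_n')$. On $A_{j,n}$ the smaller weight is at least $e^{-R}$ times the larger one. Hence, for $n\ge l$,

$$O_\delta(\mu_n,\mu_n')\ge e^{-R}\max\Big(\sum_{j\le n-l}w_{j,n}(1),\ \sum_{j\le n-l}w'_{j,n}(1)\Big).$$

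Using $\min(u_n(1),u_n'(1))\le(u_n(1)u_n'(1))^{1/2}$ and (6), we obtain

$$E_\mu O_\delta(\mu_n,\mu_n')\ge e^{-R}\Big(1-\sqrt{m_n}-2\sum_{n-l<j<n}m_j\Big).$$

By (7), both subtracted terms tend to zero in time average. The lemma follows with $\eta=e^{-R}$. ∎

### 3.2. Examples above the threshold

#### 3.2.1. The signal

Fix $\lambda\in(0,1/2)$. Let $W_1,W_2,\dots$ be independent fair signs, and put

$$X_n=\lambda X_{n-1}+(1-\lambda)W_n,\qquad S=\Big\{(1-\lambda)\sum_{i\ge0}\lambda^is_i:\ s_i=\pm1\Big\}. \tag{8}$$

If the digits $s_i$ of two points first differ at index $i$, the points are at distance at least $2(1-2\lambda)\lambda^i$. The digits are therefore continuous functions on $S$. In particular, so is $\operatorname{sgn}x=s_0$.

**Theorem 2.** *Let $\kappa>8$ and $0<\varepsilon<1$. There is an even continuous sensor $h:S\to\mathbb R^d$ for the signal (8) with the following properties.*

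(i) *Condition $(H_\kappa)$ holds.*

(ii) *For every $x\in S$ and $n\ge1$, some function of $(x,Y_1,\dots,Y_n)$ equals $(X_1,\dots,X_n)$ with $P_x$-probability at least $1-\varepsilon/2$.*

*The sensor can be chosen with $d=1$ and $M(h)<\infty$. It can also be chosen with $M(h)\le\kappa\log(1/\lambda)$ and $d$ depending only on $\kappa$.*

Associate with $x$ the sequence of bits $b_i(x)=1\{s_i\ne s_{i+1}\}\in\mathbb F_2$, $i\ge0$. Then $b(-x)=b(x)$. The sequence $b(X_n)$ is obtained by placing

$$B_n=1\{W_n\ne\operatorname{sgn}X_{n-1}\}$$

in front of $b(X_{n-1})$. The $B_n$ are independent uniform bits, independent of $X_0$, and

$$\operatorname{sgn}X_n=(-1)^{B_1+\dots+B_n}\operatorname{sgn}X_0. \tag{9}$$

Our sensor will be a function of $b(x)$ alone.

#### 3.2.2. The sensor

Put $\kappa_0=(8+\kappa)/2$, and choose $\theta>0$ such that

$$(1-6\theta)\kappa_0>8,\qquad(1+5\theta)\kappa_0<\kappa. \tag{10}$$

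Take a real number $L>1$ and integers $J,D\ge1$, subject only to

$$\sum_{i\ge1}L^{-iJ/2}\le\theta. \tag{11}$$

Set

$$q=1-2^{-D},\qquad c=\frac{\kappa_0\log L}{q},\qquad a_j=\sqrt{cL^{-j}},\qquad k_j=\lfloor L^j\rfloor,\qquad m_j=\lceil2\log_2k_j\rceil .$$

We use the levels $j\ge j_0$, where $j_0\ge1$ is fixed in the proof of Lemma 3. It is large enough that $D\le m_j$ and $2m_j\le k_j$ at all these levels.

Identify $\mathbb F_2^{m_j}$ linearly with the field of $2^{m_j}$ elements. For a bit sequence $b$, let

$$u=(b_0,\dots,b_{m_j-1}),\qquad v=(b_{m_j},\dots,b_{2m_j-1}),$$

and let $\chi_j(b)\in\mathbb F_2^D$ consist of the first $D$ coordinates of the field element

$$v\sum_{0\le i<k_j}b_iu^i .$$

Thus $\chi_j$ is a hash of the latest $k_j$ bits, seeded by the latest $2m_j$ bits.

Let $(z_a)_{a\in\mathbb F_2^D}$ be the vertices of a regular simplex with unit edges in $\mathbb R^{2^D-1}$. Write $\mathbb R^d$, with $d=J(2^D-1)$, as the orthogonal sum of $J$ copies of this space. Let $z_a^{(j)}$ be the copy of $z_a$ in the summand numbered $j$ modulo $J$. For a unit vector $\mathbf e$ and a constant $H>0$, define

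$$h(b)=H\,1\{b_0=1\}\,\mathbf e+\sum_{j\ge j_0}a_j\,z^{(j)}_{\chi_j(b)}. \tag{12}$$

The series converges uniformly, so $x\mapsto h(b(x))$ is continuous and even.

For a sequence $b$, write $b^{(t)}=(B_t,\dots,B_1,b_0,b_1,\dots)$. For two sequences, put

$$\mathcal E_n(b,b')=\sum_{t=1}^n\big|h(b^{(t)})-h(b'^{(t)})\big|^2.$$

This random variable does not depend on $H$.

**Lemma 3.** *If $j_0$ is large enough, the following hold.*

(i) *There is $C$ such that, for all $b,b'$, with probability at least $1/2$ we have $\mathcal E_n(b,b')\le C+\kappa\log n$ for all $n\ge1$.*

(ii) *The numbers*

$$\psi_n=\sup_{b,b':\,b_0\ne b_0'}E\exp\big(-\mathcal E_n(b,b')/8\big),\qquad n\ge0,$$

*have a finite sum $\Psi$.*

#### 3.2.3. Proofs

*Proof of Theorem 2.* Drive two copies of (8) by the same signs. Then $|X_n-X_n'|\le2\lambda^n$, and the copies receive the same bits $B_n$ for $n\ge2$. Conditioning on time $1$ and applying Lemma 3(i) proves $(H_\kappa)$.

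For (ii), fix $X_0=x$. Let $\widehat B$ be a maximum likelihood estimate of $B=(B_1,\dots,B_n)$. For a nonzero $e\in\mathbb F_2^n$, let $G_e$ be the squared Euclidean distance between the sensor sequences produced by $B$ and by $B+e$. Given $B$, the Gaussian tail bound shows that $B+e$ is at least as likely as $B$ with probability at most $\exp(-G_e/8)$.

Let $t_1<\dots<t_s$ be the support of $e$, and put $t_{s+1}=n+1$. Take $H>A:=\sum_ja_j$. At each time $t_i$, $i\le s$, the two sensor values are at distance at least $H-A$. Given $B_1,\dots,B_{t_i}$, the two bit sequences at time $t_i$ are fixed and differ in their first entry. They then receive the same fresh bits up to time $t_{i+1}-1$. Conditioning successively at $t_s,\dots,t_1$, we get

$$E\exp(-G_e/8)\le\prod_{i=1}^s\Big(e^{-(H-A)^2/8}\,\psi_{t_{i+1}-t_i-1}\Big).$$

The gaps $t_{i+1}-t_i$ determine $e$. Hence

$$P_x(\widehat B\ne B)\le\sum_{s\ge1}\big(e^{-(H-A)^2/8}\,\Psi\big)^s .$$

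For large $H$ this is at most $\varepsilon/2$, uniformly in $x$ and $n$. Since $x$ and $B$ determine the trajectory, (ii) follows.

It remains to bound $M(h)$. Suppose that $b$ and $b'$ agree in their first $t\ge1$ entries. Only levels with $L^j>t$ contribute to $h(b)-h(b')$. By (11), within each orthogonal summand the sum of their amplitudes is at most $1+\theta$ times the largest one. Therefore

$$|h(b)-h(b')|^2\le(1+\theta)^2\sum_{j:\,L^j>t}a_j^2\le\frac{\bar\kappa}t,\qquad \bar\kappa=\frac{(1+\theta)^2\kappa_0\log L}{q\,(1-1/L)}.$$

Points of $S$ at distance less than $2(1-2\lambda)\lambda^t$ share their first $t$ bits. Thus $M(h)\le\bar\kappa\log(1/\lambda)$.

For a scalar sensor, take $J=D=1$ and $L$ large enough for (11). For the second choice, note that $(1+\theta)^2\kappa_0<\kappa$ by (10). Take $L$ close to $1$ and $D$ large, so that $\bar\kappa\le\kappa$, and then take $J$ large enough for (11). ∎

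*Proof of Lemma 3.* We first estimate the energy of one level and then add the levels. All estimates are uniform in $b,b'$.

*Step 1: one level.* Let $I_{j,t}$ be the indicator of $\chi_j(b^{(t)})\ne\chi_j(b'^{(t)})$, and put $U_j=\sum_{t\ge1}I_{j,t}$. We have $I_{j,t}=0$ for $t\ge k_j$.

For $2m_j\le t<k_j$, the two sequences have the same seed $(u,v)$, which is uniformly distributed. The two field elements differ by

$$v\,P_t(u),\qquad P_t(u)=\sum_{t\le i<k_j}(b_{i-t}-b'_{i-t})u^i .$$

Given $u$ with $P_t(u)\ne0$, this difference is uniform in the field. So $EI_{j,t}=q\,P(P_t(u)\ne0)\le q$.

If $b_0\ne b_0'$, then $P_t$ is a nonzero polynomial of degree less than $k_j$, over a field with at least $k_j^2$ elements. In that case $EI_{j,t}\ge q(1-1/k_j)$. Consequently, as $j\to\infty$,

$$EU_j\le(1+o(1))\,qL^j,\qquad\text{and}\qquad EU_j\ge(1-o(1))\,qL^j\ \text{ if }b_0\ne b_0'.$$

Each $I_{j,t}$ depends only on the bits $B_s$ with $t-2m_j<s\le t$. Thus $U_j$ is a function of at most $k_j$ independent bits, and changing one bit changes it by at most $2m_j$. The bounded differences inequality [13] gives

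$$P(|U_j-EU_j|\ge y)\le2\exp\Big(-\frac{y^2}{2k_jm_j^2}\Big).$$

Call level $j$ *good* if $|U_j-EU_j|<\theta qL^j/2$. Since $m_j=O(j)$, we can choose $j_0$ so that each level $j\ge j_0$ fails to be good with probability at most $\exp(-L^{j/2})$, and so that these bounds have sum at most $1/2$. Increasing $j_0$ if necessary, every good level satisfies

$$a_j^2U_j\le(1+\theta)\kappa_0\log L,\qquad\text{and}\qquad a_j^2U_j\ge(1-\theta)\kappa_0\log L\ \text{ if }b_0\ne b_0'. \tag{13}$$

*Step 2: adding the levels.* Let $\zeta_j\in(\mathbb R^d)^n$ be the contribution of level $j$ to $(h(b^{(t)})-h(b'^{(t)}))_{t\le n}$. Then $\mathcal E_n=|\sum_j\zeta_j|^2$. Put $s=\log n/\log L$.

The levels above $s$ satisfy

$$\sum_{j>s}|\zeta_j|\le\sqrt n\sum_{j>s}a_j=O(1).$$

For $j\le s$ we have $|\zeta_j|^2=a_j^2U_j$. For $i<j$, the inner product $\langle\zeta_i,\zeta_j\rangle$ vanishes unless $J$ divides $j-i$, and in all cases

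$$|\langle\zeta_i,\zeta_j\rangle|\le a_ia_jk_i\le cL^{-(j-i)/2}.$$

By (11) and $q\ge1/2$,

$$\bigg|\ \Big|\sum_{j_0\le j\le s}\zeta_j\Big|^2-\sum_{j_0\le j\le s}a_j^2U_j\ \bigg|\le2c\theta s\le4\theta\kappa_0\log n. \tag{14}$$

If all levels are good, (13) and (14) give, for all $n$,

$$\mathcal E_n^{1/2}\le\big((1+5\theta)\kappa_0\log n\big)^{1/2}+O(1).$$

With (10), this proves (i).

Now let $b_0\ne b_0'$ and let $n$ be large. All levels in $[\theta s,s]$ are good, except on an event of probability $O(\exp(-n^{\theta/2}))$. There are at least $(1-\theta)s-1$ such levels. Off the exceptional event, (13) and (14) give

$$\mathcal E_n^{1/2}\ge\big((1-6\theta)\kappa_0\log n\big)^{1/2}-O(1).$$

By (10), $\psi_n=O(n^{-\gamma'})$ for some $\gamma'>1$. This proves (ii). ∎

#### 3.2.4. The filter remembers its initial law

In a model given by Theorem 2, put

$$\nu_\tau=\frac{1+\tau}2\,\delta_1+\frac{1-\tau}2\,\delta_{-1},\qquad0\le\tau\le1 .$$

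The points $\pm1$ have the same bit sequence. Under $P_{\nu_\tau}$, the observations are therefore functions of $(B,V)$, which is independent of $X_0$, and their law does not depend on $\tau$. By (9) and Theorem 2(ii), for all $n$,

$$\pi_n^{\nu_\tau}(\operatorname{sgn})=\tau\,\pi_n^{\nu_1}(\operatorname{sgn}),\qquad E\big|\pi_n^{\nu_1}(\operatorname{sgn})\big|\ge1-\varepsilon. \tag{15}$$

Indeed, the last expectation is at least $E_{\nu_1}[\operatorname{sgn}X_n\operatorname{sgn}\widehat X_n]$, where $\widehat X_n$ is the estimate in Theorem 2(ii). In particular, Theorem 1 does not extend to any $\kappa>8$.

## 4. Application to interacting particle filters

### 4.1. Description of the algorithm

Fix $N=(N_1,N_2)$ and $r\ge1$. Up to a shift of the time blocks, the general scheme of [7, Section 4] is the following. At time $0$, draw $N_1$ independent particles from the initial law $\nu$. Pass from time $kr$ to time $(k+1)r$ in two stages.

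1. *Prediction.* Each particle launches $N_2$ independent paths $(z_1,\dots,z_r)$ of the chain $K$.
2. *Updating.* Each path receives the weight $G_k=\prod_{i=1}^rg(Y_{kr+i}-h(z_i))$. Then $N_1$ paths are drawn independently, with probabilities proportional to their weights. Their endpoints are the new particles.

Let $\pi^N_{kr}$ be the empirical measure of the particles at time $kr$. The case $N_2=r=1$ is the bootstrap filter.

### 4.2. Convergence of the algorithm

**Theorem 3.** (i) *If $(H_\kappa)$ holds with $\kappa<8$, then for every $r\ge1$,*

$$\lim_{N_1\to\infty}\ \sup_{N_2,\,\nu,\,T}\ \frac1T\sum_{k=1}^TE_\nu\,\rho(\pi_{kr}^N,\pi_{kr}^\nu)=0. \tag{16}$$

(ii) *Let $\kappa>8$ and $0<\varepsilon<1$, and take a model given by Theorem 2. Put*

$$\operatorname{err}_k(\tau)=E_{\nu_\tau}\big|\pi^N_{kr}(\operatorname{sgn})-\pi_{kr}^{\nu_\tau}(\operatorname{sgn})\big| .$$

*Then, for all $N_1,N_2,r\ge1$ and $\tau,\tau'\in[0,1]$,*

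$$\liminf_{k\to\infty}\big(\operatorname{err}_k(\tau)+\operatorname{err}_k(\tau')\big)\ge(1-\varepsilon)|\tau-\tau'|. \tag{17}$$

*In particular, (16) fails. Even if the supremum over $\nu$ is removed, (16) holds for at most one of the laws $\nu_\tau$, for each $r$.*

*Proof.* (i) We begin with the usual fixed-time estimate, as in [7]. Let the initial particles either be sampled from $\mu$ or have empirical measure $\mu$. Put

$$\delta_k=\sup_{\|f\|\le1}E\big(|\pi^N_{kr}f-\pi_{kr}^\mu f|^2\mid Y\big)^{1/2},$$

so that $\delta_0\le N_1^{-1/2}$.

Let $m$ be the empirical measure of the paths launched at time $kr$, and let $m'$ be the law of a path started from $\pi^\mu_{kr}$. The $N_1$ families of paths are conditionally independent. Hence, on a function of norm one, $m-m'$ has conditional $L^2$ norm at most $\delta_k+N_1^{-1/2}$. With $\bar f=m'(G_kf)/m'(G_k)$, we have

$$\frac{m(G_kf)}{m(G_k)}-\bar f=\frac{(m-m')\big(G_k(f-\bar f)\big)}{m(G_k)}.$$

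The selection adds an error of at most $N_1^{-1/2}$. Therefore

$$\delta_{k+1}\le2\,\frac{\sup G_k}{\inf G_k}\,\big(\delta_k+N_1^{-1/2}\big)+N_1^{-1/2}.$$

The ratio is at most $\prod_{i\le r}\exp(2\|h\||V_{kr+i}|+3\|h\|^2)$. Thus, for every integer $l$, there is a constant $c_l$, depending only on $l,r,d,\|h\|$, such that

$$E\,\rho(\pi^N_{kr},\pi^\mu_{kr})\le c_lN_1^{-1/2},\qquad k\le l, \tag{18}$$

whatever the law of $X_0$.

Now consider any block of generations $k+1,\dots,k+l$. Compare both the particle system and the optimal filter with the exact filter restarted from $\pi^N_{kr}$ at time $kr$. By the Markov property, (18) and the definition of $\Delta_T$, the average expected error on this block is at most $c_lN_1^{-1/2}+r\Delta_{rl}$.

Horizons $T\le l$ are covered by (18). A horizon $T>l$ is covered by at most $2T/l$ blocks. The supremum in (16) is therefore at most

$$2c_lN_1^{-1/2}+2r\Delta_{rl}.$$

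Let $N_1\to\infty$, then let $l\to\infty$ and apply Theorem 1.

(ii) Run the algorithm from $\nu_1=\delta_1$. Give the initial particles independent signs of mean $\tau$, and multiply each particle and all its descendants by its sign. The kernel $K$ commutes with $x\mapsto-x$, and the weights are unchanged because $h$ is even. The result is therefore a run from $\nu_\tau$, with the same observations and the same genealogy. Do the same for $\tau'$.

Let $k_*$ be the first generation at which all $N_1$ draws select the same path. Whatever the weights, this happens at each selection with probability at least $(N_1N_2)^{1-N_1}$, by convexity. So $k_*<\infty$ almost surely.

From generation $k_*$ on, all particles have a single initial ancestor. The number $|\pi^N_{kr}(\operatorname{sgn})|$ is then the same in the runs for $\tau$ and $\tau'$. By (15), the corresponding numbers for the optimal filters differ by $|\tau-\tau'|\,|\pi^{\nu_1}_{kr}(\operatorname{sgn})|$. The triangle inequality gives

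$$\operatorname{err}_k(\tau)+\operatorname{err}_k(\tau')\ge|\tau-\tau'|\,\big(1-\varepsilon-P(k_*>k)\big),$$

which proves (17). The last assertions follow because $\operatorname{sgn}$ is a uniform limit of the functions $f_m$ defining $\rho$. ∎

**Corollary 1.** *Suppose that some Markov coupling satisfies*

$$\sup_{x,x'}\bar E_{x,x'}\operatorname{dist}(X_n,X_n')\le c\lambda^n\qquad\text{for all }n,$$

*where $c>0$ and $0<\lambda<1$. If $M(h)<8\log(1/\lambda)$, and in particular if $h$ is Hölder continuous, then (16) holds. If $\lambda<1/2$ and the dimension $d$ is unrestricted, the number $8$ cannot be replaced by a larger one.*

*Proof.* By Markov's inequality, with probability at least $1/2$ we have $\operatorname{dist}(X_n,X_n')\le\varepsilon_n:=4cn^2\lambda^n$ for all $n\ge1$. Since $\log(1/\varepsilon_n)\sim n\log(1/\lambda)$, there is $\kappa<8$ such that $\omega(\varepsilon_n)^2\le\kappa/n$ for large $n$. Thus $(H_\kappa)$ holds and Theorem 3(i) applies. Sharpness follows from the second choice of sensor in Theorem 2 and from Theorem 3(ii). ∎

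**Remark 1.** If the observation noise has covariance $\sigma^2I$, dividing (1) by $\sigma$ moves the threshold to $\kappa=8\sigma^2$. Take a model of Theorem 2 with $\kappa=8.08$ and $\varepsilon=0.01$. At unit noise variance, the long time errors from $\nu_0$ and $\nu_1$ add up to at least $0.99$, for every number of particles. Raising the variance by two percent restores (16).

### 4.3. The sampled filter semigroup

The semigroup formulation of [7] has the same threshold. Here the failure occurs from a single initial law for every $N$.

For $F\in C(\mathcal P(S))$ and an integer $N\ge1$, put

$$\Pi F(\mu)=\int F(\phi(y,\mu))\,p_\mu(y)\,dy,\qquad C_NF(\mu)=\int F\Big(\frac1N\sum_{i=1}^N\delta_{x^i}\Big)\,\mu^{\otimes N}(dx).$$

The operator $\Pi$ is the Feller transition of the optimal filter. Lemma 2 of [7] states that $\|C_NF-F\|\to0$ when $S$ is compact. By induction, for each fixed $n$,

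$$\|(\Pi C_N)^nF-\Pi^nF\|+\|C_N(\Pi C_N)^nF-\Pi^nF\|\longrightarrow0\qquad(N\to\infty). \tag{19}$$

**Theorem 4.** (i) *If $(H_\kappa)$ holds with $\kappa<8$, then $\Pi$ has a unique invariant law. Moreover, for every $F\in C(\mathcal P(S))$,*

$$\lim_{N\to\infty}\ \sup_{T\ge1}\ \Big\|\frac1T\sum_{n=1}^T\big(C_N(\Pi C_N)^nF-\Pi^nF\big)\Big\|=0 .$$

(ii) *In a model given by Theorem 2, $\Pi$ has more than one invariant law. For $F(\mu)=|\mu(\operatorname{sgn})|$ and every $N$,*

$$\Pi^nF(\nu_0)=0\ \text{ for all }n,\qquad\liminf_{n\to\infty}C_N(\Pi C_N)^nF(\nu_0)\ge1-\varepsilon .$$

*Proof.* (i) An invariant law $\Phi$ exists by compactness. Draw $\mu$ from $\Phi$ and $X_0$ from $\mu$. Then $EF(\pi_n^\mu)=\Phi F$ for all $n$. The law of $X_0$ is invariant for $K$, so by Lemma 1 it does not depend on $\Phi$. For any fixed $\mu_*$, Theorem 1 and the uniform continuity of $F$ give

$$\Phi F=\lim_{T\to\infty}\frac1T\sum_{n=1}^TEF(\pi_n^{\mu_*}).$$

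The right side does not depend on $\Phi$, which proves uniqueness.

By compactness and the Feller property, $l^{-1}\sum_{n=1}^l\Pi^nF$ converges uniformly to $\Phi F$. Given $\delta>0$, fix $l$ for which the difference is less than $\delta$. By (19), the same holds with $\Pi C_N$ in place of $\Pi$ for large $N$. Splitting time into blocks of length $l$ shows that the norm in the statement is at most $2\delta+4l\|F\|/T$. This handles large $T$, and (19) handles the finitely many remaining values.

(ii) By (15), $\Pi^nF(\nu_0)=0$ and $\Pi^nF(\nu_1)\ge1-\varepsilon$. Limit points of the time-averaged laws from $\nu_0$ and from $\nu_1$ are therefore different invariant laws.

As in Kunita's argument [12], $\Pi$ preserves convexity. Indeed, for convex $G$, the function $p_\mu(y)G(\phi(y,\mu))$ is the positively homogeneous extension of $G$ evaluated at $g_y\cdot(\mu K)$, which is linear in $\mu$. Also, $C_NG\ge G$ for continuous convex $G$, by Jensen's inequality. Since $F$ is convex, induction gives

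$$C_N(\Pi C_N)^nF(\nu_1)\ge\Pi^nF(\nu_1)\ge1-\varepsilon .$$

One step of $\Pi C_N$ draws an observation and then draws $N$ independent pairs, each consisting of a parent and a new bit. All these probabilities depend only on the bit sequences of the particles. With probability at least $N^{1-N}$, all draws have the same parent. The coupling by initial signs used for Theorem 3(ii) therefore gives

$$\big|C_N(\Pi C_N)^nF(\nu_0)-C_N(\Pi C_N)^nF(\nu_1)\big|\le(1-N^{1-N})^n .$$

Letting $n\to\infty$ completes the proof. ∎
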